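# Training Noise as a Natural Experiment: Evaluating and Correcting Decision Support Systems without Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed Decision Support System (DSS) is usually a deterministic function of the features, so the cases that trigger its alarm are never observed without it. Existing methods for estimating its effect need randomised predictions, measurements with overlap between domains, or restrictions on the outcome. We show that the randomness of *training*, drawn once and then frozen, can take their place, and we determine exactly when. For arbitrary bounded outcomes, consistent estimation from a single deployment is possible if and only if the usual overlap condition holds with its two quantifiers exchanged. When it fails, we obtain sharp bounds. For linear scores this gives a dichotomy: if the standard errors of the coefficients have an infinite sum, the deployment effect, the retraining effect and the baseline predictor are all recovered, and otherwise nothing is learned about the baseline of the alarmed cases. We then show that the required noise cannot be avoided. In a logistic model with $n$ training records and $n^{2/3}\ll d\ll n$ features, *every* learning algorithm with a vanishing false alarm rate can be evaluated by one explicit estimator. It uses $N$ deployment outcomes with $\log N\gg n/d$, and this requirement is necessary.

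## 1. Introduction

A natural experiment occurs when chance, with no help from the investigator, decides who is treated. Training a prediction model involves a good deal of chance: which records were sampled, which were set aside for validation, and which seed was used. Once the model is deployed, these accidents decide for some patients whether an alarm goes off.

Such alarms are *performative* (Perdomo et al., 2020), since they are meant to prevent the outcome they predict. Boeken et al. (2024) formulate their evaluation and retraining as domain adaptation tasks. They show that, for a given deployed model, data from the deployment alone do not solve these tasks. Their remedy is a *domain pivot*: variables that separate the outcome from the domain, and whose target distribution is absolutely continuous with respect to their source distribution. These two requirements are hard to meet together. The agent's action is not a pivot if the agent uses unrecorded information. The alarm itself is a pivot, but has no overlap.

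In this work we ask whether training noise closes this gap. It is not obvious that it can. Only one model is deployed, so the experiment is run once, and the assignments of all patients may be strongly dependent. The following example shows that the size of the noise does not settle the matter.

**Example 1.** Let $X_1,X_2,\dots$ be independent random signs. An alarm is raised when $\sum_j\Theta_jX_j>c$. The fitted coefficients are $\Theta_j=\beta_j+s_j\xi_j$, with $\beta\in\ell^2$ and independent standard normal errors $\xi_j$. The outcome depends on the features and the alarm in an arbitrary way. For $s_j=10^{-3}/j$, one deployment suffices to learn the expected outcome that the alarmed patients would have had without the alarm. For the much noisier model with $s_j=10^3/j^2$, it reveals nothing about this quantity. In both cases, every patient had a positive probability of receiving either message.

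**Contributions.** We give a necessary and sufficient condition for evaluation from a single deployment, with sharp bounds when it fails (Theorem 1). It applies to any training procedure and any pivot, without smoothness assumptions. We derive the dichotomy behind Example 1 (Proposition 3), and a uniform version of the condition that also covers finite populations (Theorem 4). For high-dimensional logistic risk, we prove that accuracy alone forces a learner to run a usable experiment (Theorem 5), and we find the threshold for the number of outcomes that this requires (Corollary 7).

### 1.1 Related work

Performative effects can be estimated by adding noise to individual predictions (Wager et al., 2014), by withholding predictions (Haidar-Wehbe et al., 2022), or from the fresh randomness of a stochastic algorithm (Athey et al., 2026). Chen and Oberst (2025) and Zhang et al. (2026) bound the effect of a new deterministic model using an earlier randomised trial. We use no randomisation at deployment.

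For deterministic models, Mendler-Dünner et al. (2022) prove non-identifiability in general. They recover identifiability from overparameterisation or discreteness, under restrictions on the outcome function. Narita and Yata (2021) exploit continuity at the decision boundary, and Eckles et al. (2020) use independent measurement error in each unit's score. We allow every bounded measurable outcome function, and our targets include cases far from the boundary.

Treating the assignment as random and the outcomes as fixed is the standpoint of design-based inference (Horvitz and Thompson, 1952; Aronow and Samii, 2017; Borusyak and Hull, 2023). Consistency is usually derived there from sufficient conditions that limit the dependence between assignments. The closest framework to ours is that of Chen et al. (2020). Appendix A compares the two and credits the techniques we use.

## 2. Causal modelling of trained decision support systems

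Consider the structural causal model
$$X=f_X(E),\qquad \hat Y=f(X,\Theta),\qquad M=D\cdot 1\{\hat Y>c\},\qquad Y=f_Y(X,M,E).\tag{1}$$
Here $D\in\{0,1\}$ indicates deployment, $M$ is the message shown to the agent, and $Y\in[-1,1]$. The exogenous variable $E$ includes the agent's private information. The agent's action is absorbed in $f_Y$, and may be unobserved and arbitrarily confounded with $Y$. As in the running example of Boeken et al. (2024), a silent DSS acts as an absent one. We write $P_X$ for the law of $X$, and $F_\theta(x)=1\{f(x,\theta)>c\}$.

Boeken et al. give $\Theta$ no distribution. We add one.

**Assumption 1.** The parameter $\Theta$ is drawn once from a law $\Pi$ on a space $\Omega$, independently of the exogenous variables of the deployment epoch.

For instance, $\Pi$ may describe the seed and the data split, given the historical records. It can then be sampled by retraining offline. The outcome at deployment need not be related to the historical labels, so arbitrary outcome drift is allowed.

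We state the general results for any domain pivot $V=(X,Z)$. This means that the conditional law of $Y$ given $V$ is the same for all values of $(D,\Theta)$. In model (1), $V=(X,M)$ always qualifies. We call this conditional law the *mechanism*. It may be any Markov kernel from $\mathcal V$ to $[-1,1]$, and we denote its mean by $\mu(v)$. All spaces are standard Borel.

Let $P_\theta$ and $Q_\theta$ be the laws of $V$ in the source and target domain, where $Q_\theta$ has $X$-marginal $P_X$. The *design* $(\Pi,P,Q)$ is taken as known until Section 3.2. For $V=(X,M)$, this only requires $\Pi$ and $P_X$. We observe $\Theta$ and, conditionally on it, $N$ independent source pairs $(V_i,Y_i)$. The targets are
$$\psi(\Theta)=\int\mu\,dQ_\Theta,\qquad r_\Theta(x)=\mathbb E_{Q_\Theta}[\mu(V)\mid X=x].$$

**Definition 1 (Estimability).** A target is *estimable* if some sequence of estimators has an error that tends to zero in probability as $N\to\infty$, for every mechanism. The probability includes the draw of $\Theta$. For functions of $x$, the error is measured in $L^1(P_X)$.

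### 2.1 Application A: Evaluation

In model (1), the deployment effect and the retraining effect of a new alarm $F'$ are
$$\tau=\int\big[\mu(x,F_\Theta(x))-\mu(x,0)\big]dP_X,\qquad \rho(F')=\int\big[\mu(x,F'(x))-\mu(x,F_\Theta(x))\big]dP_X .$$
Estimating them after deployment are tasks T1.b and T2 of Boeken et al. The mean outcome under $F_\Theta$ is estimated by a sample average, so each task reduces to a target of the form $\psi$.

### 2.2 Application B: Bias correction

Retraining without performative bias requires the baseline predictor $\mathbb E[Y\mid X=x,\mathrm{do}(D=0)]=\mu(x,0)$. This is their task T3. It is the target $r_\Theta$ for $Q_\theta=P_X\otimes\delta_0$.

### 2.3 Blind spots: a complete criterion

Define the joint laws $\bar P(d\theta,dv)=\Pi(d\theta)P_\theta(dv)$ and $\bar Q(d\theta,dv)=\Pi(d\theta)Q_\theta(dv)$.

**Definition 2 (Blind spot).** A *blind spot* is a measurable rectangle $A\times B\subseteq\Omega\times\mathcal V$ with $\bar P(A\times B)=0$. The *blind region* $\mathcal B$ is a countable union of blind spots of maximal $\bar Q$-mass.

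A blind spot is thus one fixed group of cases that an entire set of training outcomes fails to produce. The blind region exists, as the union of a maximising sequence, and is unique up to $\bar Q$-null sets. Let $\mathcal B_\theta$ be its section at $\theta$, and put
$$b(\theta)=Q_\theta(\mathcal B_\theta),\qquad \psi^\circ(\theta)=\int_{\mathcal V\setminus\mathcal B_\theta}\mu\,dQ_\theta .$$
Then $\psi\in[\psi^\circ-b,\ \psi^\circ+b]$. Our first main result says that this interval is exactly what can be learned.

**Theorem 1.** *The following hold for every design.*

*(a) There are bounded weights $w_N\ge0$, determined by the design, such that for every mechanism*
$$\mathbb E\Big|\frac1N\sum_{i=1}^Nw_N(\Theta,V_i)Y_i-\psi^\circ(\Theta)\Big|\to0 .$$

*(b) Let $I_N$ be intervals computed from the data, with $\mathbb P(\psi(\Theta)\in I_N)\to1$ for every mechanism. Then for every mechanism and every $\gamma>0$, with probability tending to one,*
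$$\inf I_N\le\psi^\circ(\Theta)-b(\Theta)+\gamma\quad\text{and}\quad\sup I_N\ge\psi^\circ(\Theta)+b(\Theta)-\gamma .$$

*(c) The target $\psi(\Theta)$ is estimable if and only if*
$$\text{for every measurable }B,\ \text{for $\Pi$-almost every }\theta:\qquad P_\theta(B)=0\implies Q_\theta(B)=0.\tag{$\star$}$$
*In that case $r_\Theta$ is estimable too.*

Absolute continuity is $(\star)$ with the quantifiers in the opposite order. The two agree when $\Pi$ is a point mass, which recovers the condition of Boeken et al. In general there are three different requirements, according to the sets on which $\bar P=0$ must imply $\bar Q=0$.

| Sets | Requirement | Status |
|---|---|---|
| All measurable sets | Overlap for almost every deployed model | Sufficient, not necessary |
| Rectangles $A\times B$ | $(\star)$ | Necessary and sufficient |
| Strips $\Omega\times B$ | Overlap on average over training | Necessary, not sufficient |

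There is no conflict with non-identifiability for fixed $\theta$. That result uses two mechanisms that differ on the alarm region of the deployed model. Under Assumption 1, a mechanism cannot be tailored to the training noise.

For model (1) and $m\in\{0,1\}$, let $(\mathrm C_m)$ be the condition that every set $B$ with $P_X(B)>0$ almost surely satisfies $P_X(x\in B:F_\Theta(x)=m)>0$.

**Corollary 2.** *The deployment effect is estimable if and only if $(\mathrm C_0)$ holds, and the same is true of the baseline predictor. The retraining effects of all alarms $F'$ are estimable, uniformly in $F'$, if and only if both $(\mathrm C_0)$ and $(\mathrm C_1)$ hold.*

### 2.4 A dichotomy for linear scores

**Proposition 3.** *Let all $X_j$ and $\xi_j$ be independent, with mean zero, variance one and $\mathbb E|X_j|,\mathbb E|\xi_j|\ge a>0$. Let $\Theta_j=\beta_j+s_j\xi_j$ with $s_j>0$ and $\sum_j(\beta_j^2+s_j^2)<\infty$, and let $\hat Y=\sum_j\Theta_jX_j$.*

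*(a) If $\sum_js_j=\infty$, then $(\mathrm C_0)$ and $(\mathrm C_1)$ hold.*

*(b) If $\sum_js_j<\infty$, then for the target $D=0$ we have $b(\Theta)=P_X(F_\Theta=1)$ almost surely.*

**Example 1 (continued).** The first model falls under (a), so all three tasks are solvable. The second falls under (b), where the worst-case bounds of Manski (1990) cannot be improved. The mean squared error of the score is $\sum_js_j^2$, while estimability is decided by $\sum_js_j$. These two models also establish the negative entries of the table.

## 3. Estimation

### 3.1 Uniform guarantees

On a finite space $\mathcal V$, the order of the quantifiers in $(\star)$ is immaterial. What matters there is whether the required sample size grows with the size of the space. Define the minimax error and a quantitative measure of blindness by
$$R(N)=\inf_{\hat\psi}\sup_{\text{mechanisms}}\mathbb E|\hat\psi-\psi(\Theta)|,\qquad \Delta(N)=\sup_{A,B}\big\{\bar Q(A\times B)-N\bar P(A\times B)\big\}.$$
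Call a design *$K$-bounded* if all $P_\theta$ and $Q_\theta$ have densities at most $K$ with respect to one probability measure. Model (1) with $V=(X,M)$ is $2$-bounded, whatever the features and the training procedure.

**Theorem 4.** *Every design has $R(N)\ge\Delta(N)$. For any family $\mathcal F$ of $K$-bounded designs, possibly on different spaces,*
$$\sup_{\mathcal F}R(N)\to0\quad\Longleftrightarrow\quad\sup_{\mathcal F}\Delta(N)\to0 .$$
*A single $K$-bounded design has $R(N)\to0$ if and only if it satisfies $(\star)$.*

No separate condition on the dependence between assignments is needed.

### 3.2 Every accurate learner can be evaluated

We now drop the knowledge of $\Pi$ and treat the learning algorithm as a black box. We work in model (1), with target $\psi=\int\mu(x,0)\,dP_X$.

**Assumption 2.** The features satisfy $X\in\mathbb R^d$, $|X|^2=d$, $\mathbb E XX^\top=I$, and $\mathbb Ee^{\langle u,X\rangle}\le e^{\kappa|u|^2/2}$ for all $u$. A historical record is a pair $O=(X,L)$ with $X\sim P_X$ and $L\in\{0,1\}$. There are three independent i.i.d. samples of $n\ge d$ records each: a training sample $(O_i)$, a validation sample $(O_i')$ and a pilot sample. The deployed alarm $F:\mathbb R^d\to\{0,1\}$ is an arbitrary measurable, possibly randomised, function of the training sample.

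The coordinates of $X$ may be dependent, and $F$ need not be linear. Below, $C$ denotes constants that depend only on $\kappa$.

Let $\sigma$ be the logistic function. From the pilot sample, compute
$$\tilde\beta=\arg\min_{|u|\le2}\Big\{\int\log\big(1+e^{\langle u,x\rangle}\big)dP_X(x)-\Big\langle u,\frac1n\sum_{\text{pilot}}L_iX_i\Big\rangle\Big\},\tag{2}$$
and put $\tilde p(x)=\sigma(\langle\tilde\beta,x\rangle)$. Write $[\,\cdot\,]$ for clipping to $[-\frac12,\frac12]$. For a tuning parameter $t\ge1$, define
$$a_x(x',l)=\Big[\frac{t\langle x,x'\rangle}{d}\Big]\big(l-\tilde p(x')\big),\qquad w(x)=\prod_{i=1}^n\big(1-a_x(O_i)+a_x(O_i')\big)\ge0 .$$
With $j$ ranging over the deployment sample, set
$$\hat\psi=\frac1N\sum_{j=1}^Nw(X_j)(1-M_j)Y_j,\qquad \Lambda=\int wF\,dP_X .$$

The weight is large for a patient who resembles training patients who did better than expected, and validation patients who did worse. The two samples are exchangeable, so the reweighted population remains representative. The quantity $\Lambda$ is the reweighted mass that is still alarmed. It can be computed without any deployment outcomes.

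**Theorem 5.** *Let Assumptions 1 and 2 hold, and suppose $\zeta:=nt^3/d^{3/2}\le1$.*

*(a) For every law of the historical labels, every learner and every mechanism,*
$$\mathbb E\big(|\hat\psi-\psi|-\Lambda\big)_+\le C\sqrt\zeta+\frac{e^{t^2n/d}}{\sqrt N}.$$

*(b) Let $\beta\sim\mathcal N(0,I/d)$. Suppose that the assumptions hold conditionally on $\beta$, with $\mathbb P(L=1\mid X,\beta)=\sigma(\langle\beta,X\rangle)$. Let*
$$\varepsilon=\mathbb P\big(F(X)=1,\ \langle\beta,X\rangle\le c\big)$$
*be the learner's false alarm rate on a new case. Then for every mechanism, which may depend on $\beta$,*
$$\mathbb E|\hat\psi-\psi|\le\bar\Phi(c+t)+e^{Ct^2}\sqrt\varepsilon+C\sqrt\zeta+\frac{e^{t^2n/d}}{\sqrt N},$$
*where $\bar\Phi$ is the standard normal tail function.*

By Markov's inequality, part (a) gives confidence intervals whose validity needs neither the logistic model nor the prior. These are used only to show that $\Lambda$ is small. After reweighting by $w(x)$, the training sample resembles one from a population in which the true score of $x$ is lower by $t$. That population is plausible under the prior, so an accurate learner must usually stay silent on $x$.

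The exponential dependence on $n/d$ is unavoidable.

**Proposition 6.** *In the model of Theorem 5(b), let $F(x)=1\{\langle\hat\beta,x\rangle>c\}$, where $\mathbb P(|\hat\beta-\beta|^2\le C_0d/n\mid\beta)\ge\frac12$ whenever $|\beta|\le2$. For every estimator $\check\psi$, even one that knows $\beta$, some mechanism gives*
$$\mathbb E|\check\psi-\psi|\ge\frac14\bar\Phi\Big(c+\sqrt{2\kappa C_0\tfrac dn\log(2N)}\Big)-\frac14e^{-d/2}.$$

**Corollary 7.** *Fix $c$ and $\kappa$, and let $n\to\infty$ with $n^{2/3}\ll d\ll n$. The following are equivalent.*

1. *For every sequence of learners with $\varepsilon\to0$, the baseline mean $\psi$ can be estimated with an expected error that vanishes uniformly over mechanisms.*
2. $(d/n)\log N\to\infty$.

*When they hold, the deployment effect can be estimated in the same sense.*

## 4. Sample selection bias and selective labelling

Let $S=1$ indicate that a unit is recorded together with its outcome, and suppose $Y\perp\!\!\!\perp(D,\Theta,S)\mid V$. Take $P_\theta$ to be the law of $V$ given $S=1$. Theorem 1 places no restriction on $P_\theta$, so it characterises when selection bias and performative bias can be corrected together. Theorem 4 applies whenever the resulting designs are $K$-bounded.

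An important case is $S=1-M$, where flagged applicants are rejected and never labelled (Lakkaraju et al., 2017). The estimator of Theorem 5 uses only outcomes with $M=0$. Under the conditions of Corollary 7, it therefore recovers the mean outcome under universal acceptance from the applicants accepted by one deterministic rule.

## 5. Discussion

Overlap for the deployed model is not necessary for evaluating it. The only obstruction is a fixed group of cases that training, with positive probability, leaves entirely unobserved. In the high-dimensional logistic model, an accurate learner cannot leave a substantial group of this kind.

The results have limits. They require that the DSS acts on a unit only through that unit's message. This excludes effects of the agent's trust in a particular model, which Chen and Oberst (2025) allow. The weights in Theorems 1 and 4 come from existence arguments, and our proof of Theorem 4 gives very large sample sizes. The estimator of Theorem 5 is explicit, but Proposition 6 shows that full evaluation is expensive when there are many training records per parameter. A holdout, where acceptable, is then far more efficient.

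Proposition 3 suggests that the condition $d\gg n^{2/3}$ could be weakened to $d\gg\sqrt n$, where the sum of the standard errors starts to diverge. We have not proved this.

## Appendix A. Relation to existing literature

### A.1 Worst-case analysis of random designs

Chen et al. (2020) study bounded worst-case values on a finite population, with a known joint law of the sample and target sets. They compute nearly optimal weighting estimators by semidefinite programming, and they ask which interpretable properties of that law make vanishing error possible. Theorem 4 gives a necessary and sufficient property for a variant of their setting. In this variant, both sets occupy at least a fixed fraction of the population, and $N$ random members of the sample set are observed.

### A.2 Marginal problems and regularity

Step 1 in the proof of Theorem 1 is a duality argument of the kind used by Strassen (1965) and Kellerer (1984). Null rectangles, and their relation to trace-class kernels, are familiar from operator synthesis (Arveson, 1974; Erdos et al., 1998). The choice of scales in the proof of Theorem 4 follows the strong and spectral regularity lemmas (Alon et al., 2000; Szegedy, 2011).

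### A.3 Tracing and privacy auditing

Tracing attacks rest on the fact that accurate high-dimensional estimates correlate with their own sampling noise (Dwork et al., 2015). Steinke et al. (2023) use random inclusion of records to audit privacy from one training run. Theorem 5 draws on both ideas. It turns the correlation into weights on future patients, which must balance an arbitrary outcome function.

## Appendix B. Proofs

### Proof of Theorem 1

Let $\bar Q^\circ$ be the restriction of $\bar Q$ to the complement of $\mathcal B$, and let $Q^\circ_\theta$ be the restriction of $Q_\theta$ to the complement of $\mathcal B_\theta$. By maximality, $\bar Q^\circ$ vanishes on every blind spot.

**Step 1: matching marginals.** Fix a measurable $G\subseteq\mathcal V$ and $\gamma>0$. We claim that there is a bounded $w_G\ge0$, vanishing outside $\Omega\times G$, such that each marginal of $w_G\bar P$ is within $\gamma$ in variation norm of the corresponding marginal of $\bar Q^\circ|_{\Omega\times G}$.

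Let $\lambda$ be the sum of the $\mathcal V$-marginals of $\bar P$ and $\bar Q$. As $w$ ranges over the admissible weights, the pairs of marginal densities of $w\bar P$ form a convex cone in $L^1(\Pi)\times L^1(\lambda)$. If the claim fails, the Hahn–Banach theorem gives bounded measurable functions $f(\theta)$ and $g(v)$ with
$$\int(f+g)\,w\,d\bar P\ge0\ \text{ for all admissible }w,\qquad\int_{\Omega\times G}(f+g)\,d\bar Q^\circ<0 .$$
Take $w$ to be the indicator of
$$\{f+g<0\}\cap(\Omega\times G)=\bigcup_{q\in\mathbb Q}\{f<q\}\times\big(\{g<-q\}\cap G\big).$$
The first inequality shows that this set is $\bar P$-null. It is therefore a countable union of blind spots, and so it is $\bar Q^\circ$-null. This contradicts the second inequality.

**Step 2: part (a).** Let $\mathcal P_k$ be increasing finite partitions that generate the Borel sets of $\mathcal V$. Take them to be products of partitions $\mathcal C_k$ of $\mathcal X$ with partitions of $\mathcal Z$. Apply Step 1 to each cell with $\gamma=1/(k|\mathcal P_k|)$, and put $w^k=\sum_Gw_G$. Define the seminorm
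$$D_k(h)=\sum_{G\in\mathcal P_k}\mathbb E\Big|\int_Gh\,w^k\,dP_\Theta-\int_Gh\,dQ_\Theta^\circ\Big| .$$
Let $h:\mathcal V\to[-1,1]$ be constant on the cells. The $\Omega$-marginals give $D_k(h)\le1/k$. The $\mathcal V$-marginals give
$$D_k(\mu-h)\le\int|\mu-h|\,w^k\,d\bar P+\int|\mu-h|\,d\bar Q^\circ\le2\int|\mu-h|\,d\bar Q^\circ+\frac2k .$$
By martingale convergence, such functions $h$ approximate $\mu$ in $L^1(\bar Q^\circ)$ as $k\to\infty$. Hence $D_k(\mu)\to0$.

Choose $k=k(N)\to\infty$ so slowly that $|\mathcal P_k|\,\|w^k\|_\infty/\sqrt N\to0$, and set $w_N=w^{k(N)}$. This choice does not involve the mechanism. Bounding the sampling error in each cell by its conditional standard deviation gives
$$\sum_{G\in\mathcal P_k}\mathbb E\Big|\frac1N\sum_iw_N(\Theta,V_i)Y_i1_G(V_i)-\int_G\mu\,dQ^\circ_\Theta\Big|\to0,\tag{3}$$
which implies (a).

**Step 3: part (b).** Write $\mathcal B=\bigcup_jA_j\times B_j$, and let $\mathcal B^k$ be the union of the first $k$ rectangles. Then $\mathcal B^k$ is a union of blind spots $A\times B_A$, where $A$ ranges over the finitely many atoms generated by $A_1,\dots,A_k$, and $B_A$ may be empty.

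Fix a mechanism and an atom $A$. Modify the mechanism by setting $Y=1$ on $B_A$. On the event $\{\Theta\in A\}$ the law of the data is unchanged, and the new target is at least
$$\psi^\circ(\Theta)+b(\Theta)-2Q_\Theta\big((\mathcal B\setminus\mathcal B^k)_\Theta\big).$$
Apply the coverage assumption to the modified mechanism, and sum over the atoms. With Markov's inequality, this gives
$$\limsup_N\,\mathbb P\big(\sup I_N<\psi^\circ(\Theta)+b(\Theta)-\gamma\big)\le\frac2\gamma\,\bar Q(\mathcal B\setminus\mathcal B^k).$$
Let $k\to\infty$. The lower endpoint is treated in the same way with $Y=-1$.

**Step 4: part (c).** A rectangle $A\times B$ is a blind spot exactly when $P_\theta(B)=0$ for almost all $\theta\in A$. So $(\star)$ says that $\bar Q$ vanishes on all blind spots, which means that $b=0$ almost surely. This is sufficient by (a). Conversely, if $\hat\psi_N$ is consistent, then (b) applied to $[\hat\psi_N-\gamma,\hat\psi_N+\gamma]$ gives $b\le2\gamma$ almost surely, for every $\gamma>0$.

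Finally, suppose $b=0$. On each cell $G\in\mathcal C_{k(N)}$ of positive mass, set
$$\hat r=\frac{1}{NP_X(G)}\sum_iw_N(\Theta,V_i)Y_i1_G(X_i).$$
By (3), the $L^1(P_X)$-distance between $\hat r$ and the cell averages of $r_\Theta$ tends to zero in mean. These averages converge to $r_\Theta$ by martingale convergence. ∎

### Proof of Corollary 2

Condition $(\mathrm C_m)$ is $(\star)$ for $Q_\theta=P_X\otimes\delta_m$. By Theorem 1(c), it is necessary for estimating $\int\mu(x,m)\,dP_X$ and sufficient for estimating the function $\mu(\cdot,m)$. This proves the first statement.

Given estimates of both functions, the plug-in error for $\int\mu(x,F'(x))\,dP_X$ is at most the sum of their $L^1$ errors, for every $F'$. The two constant alarms show that both conditions are necessary. ∎

### Proof of Proposition 3

Identify $\Theta$ with $\xi$, and let $\nu=\Pi\otimes P_X$. The series for $\hat Y$ converges $\nu$-almost surely, because its terms are independent and centred with summable variances.

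**(a)** If $(\mathrm C_0)$ fails, there are sets $A,B$ with $\nu(A\times B)>0$ such that $\hat Y>c$ holds $\nu$-almost everywhere on $A\times B$. Fix $\gamma<\nu(A\times B)/4$. Choose sets $A',B'$ that depend on the first $k$ coordinates and differ from $A,B$ by measure at most $\gamma$ each.

Let $g_j$ and $h_j$ be the centred versions of $\operatorname{sign}\xi_j$ and $\operatorname{sign}X_j$. For $l>k$, define
$$d\nu_l=\prod_{j=k+1}^l\Big(1-\frac{g_jh_j}4\Big)\,d\nu .$$
Each factor lies in $[0,2]$. The measure $\nu_l$ has marginals $\Pi$ and $P_X$, and it agrees with $\nu$ on the first $k$ pairs $(\xi_j,X_j)$. Therefore
$$\nu_l(A\times B)\ge\nu(A'\times B')-2\gamma\ge\nu(A\times B)-4\gamma>0 .$$
Since $\nu_l\ll\nu$, the same lower bound holds for $\nu_l(\hat Y>c)$, for every $l$.

Under $\nu_l$ the pairs remain independent. Thus $\hat Y$ has variance at most $2\sum_j(\beta_j^2+s_j^2)$, and its mean is
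$$-\frac14\sum_{j=k+1}^ls_j\,\mathbb E|\xi_j|\,\mathbb E|X_j|\longrightarrow-\infty .$$
Chebyshev's inequality gives $\nu_l(\hat Y>c)\to0$, a contradiction. Reversing the sign in the density proves $(\mathrm C_1)$.

**(b)** The sequences $u=(\sqrt{s_j}\,\xi_j)$ and $u'=(\sqrt{s_j}\,X_j)$ lie in $\ell^2$ almost surely, and $\hat Y=\sum_j\beta_jX_j+\langle u,u'\rangle$. Up to a null set, $\{\hat Y>c\}$ is thus the preimage of an open subset of $\ell^2\times(\mathbb R\times\ell^2)$ under a product map. By separability, it is a countable union of rectangles $A\times B$.

For each of these, $A\times(B\times\{0\})$ is a blind spot. So the blind region contains all the target mass of the alarm region. On the silent region $\bar P$ and $\bar Q$ agree, so the blind region has no target mass there. ∎

### Proof of Theorem 4

**Lower bound.** The mechanisms $Y=\pm1_B(V)$ have targets $\pm Q_\Theta(B)$, and they give identical data unless some $V_i$ lies in $B$. Hence
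$$R(N)\ge\mathbb E\big[1_A(\Theta)\,Q_\Theta(B)\,(1-P_\Theta(B))^N\big]\ge\bar Q(A\times B)-N\bar P(A\times B).$$

**Upper bound.** Suppose $\sup_{\mathcal F}\Delta(N)\to0$. For each $\epsilon>0$ there is then an $\eta(\epsilon)>0$ such that, throughout $\mathcal F$, every rectangle of $\bar Q$-mass at least $\epsilon$ has $\bar P$-mass at least $\eta(\epsilon)$. Indeed, take $\eta(\epsilon)=\epsilon/(2N)$ for an $N$ with $\sup_{\mathcal F}\Delta(N)\le\epsilon/2$.

Fix $\gamma\in(0,1)$ and a design in $\mathcal F$. Let $\lambda$ be its reference measure, let $\nu=\Pi\otimes\lambda$, and let $p,q\le K$ be the densities of $\bar P,\bar Q$ with respect to $\nu$. Let $\mathcal H$ be the unit ball of trace-class kernels. Its elements have the form
$$h(\theta,v)=\sum_i\alpha_if_i(\theta)g_i(v),\qquad\alpha_1\ge\alpha_2\ge\dots\ge0,\qquad\sum_i\alpha_i\le1,$$
with orthonormal systems $(f_i)$ in $L^2(\Pi)$ and $(g_i)$ in $L^2(\lambda)$. In particular, $\int h^2d\bar Q\le K$.

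*Claim.* There is a $c_0>0$, depending only on $\gamma$, $K$ and $\eta$, such that every $h\in\mathcal H$ with $\int h\,d\bar Q>\gamma$ satisfies $\int|h|\,d\bar P\ge c_0$.

We first deduce the upper bound. Let $T_k:L^2(\lambda)\to L^2(\Pi)$ denote the operator with kernel $k$, and put $H=\sqrt K/c_0$. The dual of the space of compact operators is the trace class. The dual formula for the distance to a convex set, together with the claim, gives
$$\inf_{|w|\le H}\|T_q-T_{wp}\|=\sup_{h\in\mathcal H}\Big\{\int h\,d\bar Q-H\int|h|\,d\bar P\Big\}\le\gamma .$$
Choose $w$ with $\|T_q-T_{wp}\|\le2\gamma$. Since $\|\mu\|_{L^2(\lambda)}\le1$, the estimator $N^{-1}\sum_iw(\Theta,V_i)Y_i$ has expected error at most $2\gamma+H/\sqrt N$ for every mechanism. As $H$ is the same throughout $\mathcal F$, it follows that $\sup_{\mathcal F}R(N)\to0$.

*Proof of the claim.* Put $\delta=\gamma/12$ and $\epsilon=\gamma^2/(12K)$. By Cauchy–Schwarz, $\gamma<\gamma/2+(K\bar Q(h>6\delta))^{1/2}$, so
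$$\bar Q(h>6\delta)\ge3\epsilon .$$

Choose $r$ with $2K/r^2\le\epsilon/2$, and then an integer $m$ with $Kr^2/(\delta^2m)\le\epsilon/2$. Define integers $1=k_0<k_1<\dots<k_m$ recursively. Given $k_j$, partition the ball of radius $r$ in $\mathbb R^{k_j}$ into $J_j$ Borel sets of diameter at most $\delta/(2r)$. Put $\eta_j=\min\{\epsilon,\eta(\epsilon/J_j^2)\}$, and choose $k_{j+1}$ with $K/(\delta^2k_{j+1})\le\eta_j/2$. None of these choices depends on $h$ or on the design.

For some $j<m$, the coefficients with $k_j<i\le k_{j+1}$ sum to at most $1/m$. Split $h=h_1+h_2+h_3$ into the terms before, within and after this block.

* Since $\alpha_i\le1/i$, we have $\int h_3^2\,d\nu\le1/k_{j+1}$. So the set $T=\{|h_3|>\delta\}$ has mass at most $\eta_j/2$ under both $\bar P$ and $\bar Q$.
* Let $u(\theta)=(\sqrt{\alpha_i}f_i(\theta))_i$ and $u'(v)=(\sqrt{\alpha_i}g_i(v))_i$, and let $u_2$ be the part of $u$ within the block. Consider the rectangle
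$$G=\{|u|\le r,\ |u_2|\le\delta/r\}\times\{|u'|\le r\}.$$
Markov's inequality gives $\bar Q(G^c)\le\epsilon$, and on $G$ we have $|h_2|\le\delta$.
* Applying the chosen partition to the first $k_j$ coordinates of $u$ and $u'$ divides $G$ into at most $J_j^2$ rectangles. On each of them, $h_1$ varies by at most $\delta$.

One of these rectangles, say $G'$, meets $\{h>6\delta\}\setminus T$ in a set of $\bar Q$-mass at least $\epsilon/J_j^2$. At a point of this set, $h_1>4\delta$. Hence $h_1>3\delta$ on all of $G'$, and $h>\delta$ on $G'\setminus T$. Because $G'$ is a rectangle, $\bar P(G')\ge\eta_j$, and so $\bar P(G'\setminus T)\ge\eta_j/2$. The claim follows with $c_0=\frac\delta2\min_{j<m}\eta_j$.

**A single design.** If $R(N)\to0$, then $(\star)$ holds by Theorem 1. If $R(N)\not\to0$, then $\Delta(N)\not\to0$ by the above. So there are rectangles $A_N\times B_N$ with vanishing $\bar P$-mass and with $\bar Q$-mass bounded away from zero.

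Along a subsequence, $1_{A_N}$ and $1_{B_N}$ converge weakly in $L^2$ to functions $f,g\ge0$. Since $T_p$ and $T_q$ are compact, $\int fg\,d\bar P=0<\int fg\,d\bar Q$. Thus $\{f>0\}\times\{g>0\}$ is a blind spot of positive target mass, and $(\star)$ fails. ∎

### Proof of Theorem 5

Write $\mu_0=\mu(\cdot,0)$ and $\delta_x(x')=t\langle x,x'\rangle/d$. From $\zeta\le1$ and $d\le n$ we get $t^2\le d$. By Assumption 2, for each fixed $k\ge1$,
$$\mathbb E\delta_x^2=\frac{t^2}d,\qquad\|\delta_x\|_k\le\frac{C_kt}{\sqrt d},\qquad\mathbb Ee^{k|\delta_x|}\le C_k,\tag{4}$$
where $C_k$ depends only on $k$ and $\kappa$. We also use the inequality $|\delta-[\delta]|\le\delta^2$.

**Part (a).** Condition on the pilot sample. The factors of $w(x)$ are independent with mean one, so
$$\mathbb Ew(x)=1,\qquad\mathbb Ew(x)w(x')=\big(1+2\,\mathrm{Cov}(a_x,a_{x'})\big)^n.\tag{5}$$
Decompose the error as
$$\hat\psi-\psi=\Big(\hat\psi-\int w(1-F)\mu_0\,dP_X\Big)+\int(w-1)\mu_0\,dP_X-\int wF\mu_0\,dP_X .$$
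The last term is at most $\Lambda$ in absolute value. Given the historical data and $F$, the first term is a centred sample mean. By (4) and (5), its second moment is at most $\mathbb Ew(X)^2/N\le e^{2t^2n/d}/N$.

For the middle term, let $\Gamma$ be the covariance matrix of $(L-\tilde p(X))X$, so that $0\preceq\Gamma\preceq I$. Removing the clipping changes $a_x$ by at most $Ct^2/d$ in $L^2$. Therefore
$$\Big|\mathrm{Cov}(a_x,a_{x'})-\frac{t^2}{d^2}x^\top\Gamma x'\Big|\le\frac{Ct^3}{d^{3/2}} .$$
Let $X,X'\sim P_X$ be independent, and put $U=X^\top\Gamma X'/\sqrt d$. Since $|\Gamma X'|\le\sqrt d$, we have $\mathbb Ee^{2|U|}\le2e^{2\kappa}$. Using (5), the bound $|(1+z)^n-1|\le e^{n|z|}-1$, and convexity in $\zeta\in[0,1]$, we obtain
$$\mathbb E\Big(\int(w-1)\mu_0\,dP_X\Big)^2\le\mathbb E\big[e^{\zeta(2|U|+C)}-1\big]\le\zeta\,\mathbb Ee^{2|U|+C}\le C\zeta .$$
This proves (a).

**Part (b).** We apply (a) conditionally on $\beta$, so it remains to bound $\mathbb E\Lambda$.

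*Step 1: the pilot.* Let $\Psi(u)$ be the integral in (2), and let $\hat m$ be the pilot average of $L_iX_i$. Then $\mathbb E[\hat m\mid\beta]=\nabla\Psi(\beta)$. For a unit vector $e$ and $|u|\le2$, the Cauchy–Schwarz and Chebyshev inequalities give
$$\mathbb E\big[\langle e,X\rangle^21\{|\langle u,X\rangle|>z\}\big]\le C/z\le\tfrac12$$
for a suitable $z=z(\kappa)$. So $\nabla^2\Psi\succeq\frac12\sigma'(z)I$ on the ball of radius 2. If $|\beta|\le2$, first-order optimality in (2) then yields $|\tilde\beta-\beta|\le C|\hat m-\nabla\Psi(\beta)|$.

Each unit projection of $\hat m-\nabla\Psi(\beta)$ is sub-Gaussian with variance proxy $C/n$. A union bound over a $\frac12$-net of the sphere with at most $5^d$ points gives
$$\mathbb P\big(|\tilde\beta-\beta|^2\le Cd/n\mid\beta\big)\ge1-e^{-d}\qquad\text{for }|\beta|\le2.\tag{6}$$
Gaussian concentration gives $\mathbb P(|\beta|>2)\le e^{-d/2}$. Hence the event $\mathcal G=\{|\tilde\beta-\beta|^2\le Cd/n\}$ fails with probability at most $2e^{-d/2}\le2\sqrt\zeta$.

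*Step 2: the reweighted training sample.* Fix $x$, and fix $\beta$ and the pilot sample in $\mathcal G$. The alarm does not use the validation sample, so we may integrate that sample out. This shows that $\mathbb E[w(x)F(x)]$ is the probability of $F(x)=1$ when the training records are i.i.d. with density
$$g=1-a_x+\mathbb Ea_x$$
relative to their law under $\beta$. In particular, it is at most one.

Put $\beta^x=\beta-tx/d$. At a record $(x',l)$, write $\delta=\delta_x(x')$, $p=\sigma(\langle\beta,x'\rangle)$ and $\tilde p=\tilde p(x')$. The likelihood ratio of $\beta^x$ to $\beta$ is
$$\ell=\frac{e^{-\delta l}}{1-p+pe^{-\delta}} .$$
As a function of $\delta$, $\log\ell$ has first derivative in $[-1,1]$ and second derivative in $[-\frac14,0]$. So $e^{-|\delta|}\le\ell\le e^{|\delta|}$, and by Taylor's theorem
$$\ell=1-\delta(l-p)+e_0,\qquad|e_0|\le\tfrac12\delta^2e^{|\delta|}.$$
Consequently,
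$$g-\ell=(\delta-[\delta])(l-p)+[\delta](\tilde p-p)+\mathbb Ea_x-e_0 .$$
Here $\mathbb Ea_x=\mathbb E\big([\delta](p-\tilde p)\big)$ and $|\tilde p-p|\le|\langle\tilde\beta-\beta,x'\rangle|$. By (4), sub-Gaussianity and Hölder's inequality,
$$\chi^2:=\mathbb E\frac{(g-\ell)^2}{\ell}\le C\Big(\frac{t^4}{d^2}+\frac{t^2}d|\tilde\beta-\beta|^2\Big)\le\frac{Ct^2}n .$$
The last step uses $\mathcal G$ and $nt^4/d^2=\zeta t/\sqrt d\le1$.

Let $\phi(u,x)$ be the probability of $F(x)=1$ when the training labels have parameter $u$. By Cauchy–Schwarz,
$$\mathbb E[w(x)F(x)]\le(1+\chi^2)^{n/2}\,\phi(\beta^x,x)^{1/2}\le e^{Ct^2}\phi(\beta^x,x)^{1/2}.\tag{7}$$

*Step 3: averaging over the prior.* Put $h(u,x)=\phi(u,x)1\{\langle u,x\rangle\le c\}$, so that $\mathbb Eh(\beta,X)=\varepsilon$. We have $\langle\beta^x,x\rangle=\langle\beta,x\rangle-t$, and $\langle\beta,x\rangle$ is standard normal. Use (7) on $\mathcal G\cap\{\langle\beta,x\rangle\le c+t\}$, and the bound one elsewhere. This gives
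$$\mathbb E\Lambda\le2\sqrt\zeta+\bar\Phi(c+t)+e^{Ct^2}\,\mathbb E\,h(\beta^X,X)^{1/2}.$$
For each $x$, the density of $\beta^x\sim\mathcal N(-tx/d,I/d)$ with respect to the prior has second moment $e^{t^2}$. By Cauchy–Schwarz, the last expectation is therefore at most $e^{t^2/2}\sqrt\varepsilon$. ∎

### Proof of Proposition 6

Put $z=(2\kappa C_0(d/n)\log(2N))^{1/2}$ and $B_\beta=\{x:\langle\beta,x\rangle>c+z\}$. A case in $B_\beta$ can escape the alarm only if $\langle\hat\beta-\beta,X\rangle<-z$. When $|\hat\beta-\beta|^2\le C_0d/n$, the sub-Gaussian tail bound shows that this has probability at most $1/(2N)$.

So for $|\beta|\le2$, with conditional probability at least $\frac14$, every deployment case in $B_\beta$ is alarmed. On this event the two mechanisms $Y=\pm1\{X\in B_\beta,\,M=0\}$ give identical data, while their targets are $\pm P_X(B_\beta)$. One of them therefore has expected error at least
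$$\tfrac14\,\mathbb E\big[P_X(B_\beta)1\{|\beta|\le2\}\big]\ge\tfrac14\big(\bar\Phi(c+z)-e^{-d/2}\big).\qquad∎$$

### Proof of Corollary 7

Suppose $(d/n)\log N\to\infty$. For each fixed $t$, we have $\zeta\to0$ and $e^{t^2n/d}/\sqrt N=N^{o(1)-1/2}\to0$. So the last three terms in Theorem 5(b) vanish. Letting $t\to\infty$ sufficiently slowly makes all four terms vanish. Subtracting $\hat\psi$ from the sample mean of $Y$ then estimates $\tau$.

Conversely, suppose $(d/n)\log N$ is bounded along a subsequence. Let $\hat\beta$ be the estimator (2), computed from the training sample. By (6), it meets the hypothesis of Proposition 6, so the worst-case error of every estimator stays bounded away from zero along that subsequence. Its false alarm rate nevertheless vanishes, since for every $\gamma>0$,
$$\varepsilon\le\mathbb P\big(c-\gamma<\langle\beta,X\rangle\le c\big)+\mathbb P\big(\langle\hat\beta-\beta,X\rangle>\gamma\big)\le\gamma+2e^{-d/2}+\frac{Cd}{n\gamma^2}.\qquad∎$$
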